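\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\def\calA{{\cal A}}
\def\calB{{\cal B}}
\def\calE{{\cal E}}
\def\calX{{\cal X}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\begin{center} \Large \bf
  A Short Proof that ZDNAM Efficiency-Dominates Gibbs Sampling
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract.}  A Gibbs sampling update of a discrete
variable may leave that variable unchanged.  Neal's ZDNAM update makes
such self transitions as rare as they can be.  Neal proved that, when
the variable to update is picked at random, ZDNAM never gives a larger
asymptotic variance than Gibbs sampling.  The main step is to show that
the update has no positive eigenvalue besides the trivial one, which he
did by finding eigenvalues and eigenvectors in closed form and
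verifying them algebraically.  I show that this calculation is
unnecessary.  Subtracting one row of the transition matrix from
another, and centring at the median of three numbers, shows that an
eigenvector with positive eigenvalue must be constant.  The argument
looks only at which transition probabilities are zero and which are
equal.  I also prove the standard facts about asymptotic variance that
are needed, so the account is self-contained.

\section{Introduction}\label{sec-intro}

Several authors have modified Gibbs sampling so that an update is more
likely to change the state.  The methods of Frigessi, Hwang, and Younes
(1992) and Liu (1996) lower no off-diagonal transition probability, so
they are justified by the theorem of Peskun (1973), but they can leave
avoidable self transitions.  The method of Suwa and Todo (2010) removes
all avoidable self transitions, but Peskun's theorem does not cover it.
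Neal (2024) introduced the Zero-self Downward Nested Antithetic
Modification (ZDNAM) method, which has both advantages.

His result is as follows, with terms defined in
Sections~\ref{sec-review} and~\ref{sec-ZDNAM}.  Let $\pi$ be any
distribution for $n$ variables with finitely many values.  Let $G$ and
$Z$ be the chains that select a variable at random, with the same fixed
probabilities, and update it by Gibbs sampling and by ZDNAM,
respectively.  Then:
\begin{enumerate}\itshape
\item[1)] Each ZDNAM update is reversible with respect to the
  conditional distribution of the variable updated.  At every value,
  its self transition probability is the least possible for an update
  leaving that distribution invariant.
\item[2)] Each ZDNAM update, as a matrix on the values of that
  variable, has no positive eigenvalue other than a simple eigenvalue
  of one.
\item[3)] If $G$ is irreducible, then so is $Z$, and $Z$
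  efficiency-dominates $G$.
\item[4)] In that case, no other irreducible chain that uses reversible
  single-variable updates, with the same selection probabilities,
  efficiency-dominates $Z$.
\end{enumerate}

The difficulty lies in statement~(2).  Neal (2024, Sections 6 and 9)
finds an eigenvector for each ordinary step of his construction, and
two more for the special last step, whose eigenvalues involve a square
root.  He checks these one coordinate at a time, using cubic identities
in three probabilities, and then bounds the square root.
Section~\ref{sec-eig} replaces all of this with a comparison of rows.
That argument is the contribution of this paper.  The remaining steps
use known ideas, which I credit as they appear.

\section{Review of asymptotic variance and
  efficiency-dominance}\label{sec-review}

Let $\calX$ be the finite set of states with $\pi(x)>0$, and write
$\ip{g}{h}=\sum_x\pi(x)g(x)h(x)$.  A transition matrix $P$ is
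\textit{reversible} if $\pi(x)P_{xy}=\pi(y)P_{yx}$, which says that it
is self-adjoint for this inner product.  For an irreducible reversible
chain $X_0,X_1,\ldots$, the \textit{asymptotic variance} of a function
$h$ is
\begin{equation}
  v(h,P)\ =\ \lim_{K\rightarrow\infty}\,
     \frac1K\,\mbox{Var}\Big(\sum_{k=1}^K h(X_k)\Big).
\end{equation}
The chain may be periodic, and may start anywhere.  We say that $P$
\textit{efficiency-dominates} $Q$ if $v(h,P)\le v(h,Q)$ for all $h$.
It is enough to consider $h$ with mean zero.

For reversible $P$, define
\begin{equation}
  \calE_P(g)\ =\ \ip{g}{(I-P)g}\ =\
  \frac12\sum_{x,y}\pi(x)P_{xy}\,(g(x)-g(y))^2 .
\end{equation}
The last expression shows that $\calE_P(g)\ge0$, and that $P$ is
irreducible exactly when $\calE_P$ vanishes only on constants.  For
irreducible reversible $P$ and $Q$, we will use the criterion
\begin{equation}
  \mbox{$P$ efficiency-dominates $Q$}
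  \quad\Longleftrightarrow\quad
  \mbox{$\calE_P(g)\ge\calE_Q(g)$ for all $g$},
  \label{eq-crit}
\end{equation}
found in Mira and Geyer (1999) and Neal and Rosenthal (2023,
Theorem~7).  The proof below combines the usual martingale decomposition
(see Kipnis and Varadhan 1986) with a well-known variational formula
(see Caracciolo, Pelissetto, and Sokal 1990; Sherlock 2018).

By irreducibility, $I-P$ is invertible on functions with mean zero.
Given such a function $h$, let $u$ be any solution of $(I-P)u=h$.  Then
\[
  \sum_{k=1}^K h(X_k)\ =\ \sum_{k=1}^K\big[u(X_k)-Pu(X_{k-1})\big]
   \ +\ Pu(X_0)-Pu(X_K).
\]
The last two terms are bounded, so they do not affect $v(h,P)$.  The
terms in brackets are martingale differences, with conditional
variances $w(X_{k-1})$, where $w=P(u^2)-(Pu)^2$.  The time-averaged
distribution of a finite irreducible chain converges to $\pi$, so
$v(h,P)$ is the mean of $w$ under $\pi$.  Since $Pu=u-h$, this mean is
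$\ip{u}{u}-\ip{u-h}{u-h}=2\ip{h}{u}-\ip{h}{h}$.  Also, for any $g$, we
have $2\ip{h}{g}-\calE_P(g)=\ip{h}{u}-\calE_P(g-u)$.  Hence
\begin{equation}
  v(h,P)+\ip{h}{h}\ =\ \max_g\,\big[\,4\ip{h}{g}-2\,\calE_P(g)\,\big],
  \label{eq-var}
\end{equation}
with the maximum attained whenever $(I-P)g=h$.

The implication from right to left in~(\ref{eq-crit}) is now immediate.
For the converse, needed only for statement~(4), take any $g$ and put
$h=(I-Q)g$.  If $v(h,P)\le v(h,Q)$, then~(\ref{eq-var}) gives
$4\ip{h}{g}-2\,\calE_P(g)\le4\ip{h}{g}-2\,\calE_Q(g)$, as required.

\section{The ZDNAM method and its self transition
  probabilities}\label{sec-ZDNAM}

Consider an update of one variable, with the others held fixed.  Number
its values of positive conditional probability as $1,\ldots,m$, so that
these probabilities satisfy $p_1\ge\cdots\ge p_m>0$.  Ties may be
broken in any way that does not depend on the current value of this
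variable.  Gibbs sampling uses the matrix $\Pi$ with $\Pi_{ij}=p_j$.
In this section and the next, $P$ is the ZDNAM matrix of Neal (2024,
Section~9), whose definition I now recall.

When $p_1\ge1/2$, the matrix is given by
\begin{equation}
  P_{11}=2-1/p_1,\qquad P_{1j}=p_j/p_1,\qquad P_{j1}=1\qquad(j>1),
\end{equation}
with all other entries zero.  This is plainly a transition matrix that
is reversible with respect to $p$.

When $p_1<1/2$, put $s_i=\sum_{j>i}p_j$, and let $t\ge1$ be the least
index with $p_{t+1}\ge s_{t+1}$, which exists because $s_m=0$.  Write
$s=s_{t+1}$.  We have $p_i<s_i$ for all $i\le t$, so
$s\le p_{t+1}\le p_t<p_{t+1}+s$.  Hence $s>0$, the \textit{tail}
$T=\{t+2,\ldots,m\}$ is not empty, and the numbers
\[
  A=\frac{p_t+p_{t+1}-s}{2},\qquad
  B=\frac{p_t-p_{t+1}+s}{2s},\qquad
  C=\frac{p_{t+1}-p_t+s}{2s}
\]
are positive.  So are the numbers defined by $f_0=1$ and
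$f_i=f_{i-1}(1-p_i/s_i)$ for $0<i<t$.  Writing $f=f_{t-1}$, the ZDNAM
matrix is $P_{ij}=F_{ij}/p_i$, where $F$ is the symmetric matrix with
\begin{equation}
\begin{array}{c}
  F_{ij}\,=\,p_i\,p_j\,f_{i-1}/s_i\quad(i<t,\ j>i),\\[6pt]
  F_{t,t+1}=fA,\qquad F_{tj}=fBp_j,\qquad F_{t+1,j}=fCp_j\quad(j\in T),
\end{array}
\end{equation}
and with zeros wherever these formulas and symmetry give no value.

Reversibility is the symmetry of $F$.  To see that row $k$ of $P$ sums
to one, let $i=\min(k,t)$.  For $j<i$, we have
$P_{kj}=p_jf_{j-1}/s_j=f_{j-1}-f_j$, so these entries total
$1-f_{i-1}$.  The other entries total $f_{i-1}$, by the definition of
$s_k$ if $k<t$, and by the identities $A+Bs=p_t$, $A+Cs=p_{t+1}$, and
$B+C=1$ if $k\ge t$.

In both cases, $P_{kk}=\max(0,\,2-1/p_k)$ for every $k$.  As Neal
notes, no transition matrix $Q$ that leaves $p$ invariant can do
better, since $p_k(1-Q_{kk})=\sum_{j\ne k}p_jQ_{jk}\le1-p_k$.  This
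proves statement~(1).

\section{The signs of the eigenvalues, by comparison of
  rows}\label{sec-eig}

The features of $P$ that matter can be seen in Neal's example with
$p=(6,5,4,2,1)/18$, for which $t=2$ and $T=\{4,5\}$:
\[
\renewcommand{\arraystretch}{1.3}
P\ =\ \left[\begin{array}{c|cccc}
  0       & \frac5{12} & \frac13    & \frac16    & \frac1{12} \\ \hline
  \frac12 & \mathbf{0} & \frac3{10} & \frac2{15} & \frac1{15} \\
  \frac12 & \frac38    & \mathbf{0} & \frac1{12} & \frac1{24} \\
  \frac12 & \frac13    & \frac16    & \mathbf{0} & \mathbf{0} \\
  \frac12 & \frac13    & \frac16    & \mathbf{0} & \mathbf{0}
\end{array}\right].
\]
Whenever $p_1<1/2$, the definition gives the same pattern:
\begin{enumerate}
\item[a)] The rows indexed by $T$ are identical.
\item[b)] In each column $j<t$, the entries below the diagonal are equal.
\item[c)] The diagonal is zero, and there are no transitions within $T$.
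\end{enumerate}

I claim that \textit{if $Pg=\lambda g$, with $g$ real and $\lambda>0$,
then $g$ is constant}.  Since rows sum to one, for any two rows $k$ and
$\ell$, and any number $c$, we have
\begin{equation}
  \lambda\,(g_k-g_\ell)\ =\ (Pg)_k-(Pg)_\ell\ =\
     \sum_{j=1}^m\,(P_{kj}-P_{\ell j})\,(g_j-c).
  \label{eq-rows}
\end{equation}

Suppose first that $p_1<1/2$.  By~(a), $g=Pg/\lambda$ is constant on
$T$.  Label the three groups $\{t\}$, $\{t+1\}$, and $T$ as high,
middle, and low according to the value of $g$ on them, breaking ties
arbitrarily.  In~(\ref{eq-rows}), take $k$ in the high group, $\ell$ in
the low group, and $c$ equal to the value on the middle group.  Then no
term of the sum is positive:
\[
\begin{array}{ll}
  \mbox{for $j<t$,}                   & P_{kj}=P_{\ell j}\ \mbox{ by (b)};\\[2pt]
  \mbox{for $j$ in the middle group,} & g_j=c;\\[2pt]
  \mbox{for $j$ in the high group,}   & g_j\ge c,\ \mbox{ and }P_{kj}=0\ \mbox{ by (c)};\\[2pt]
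  \mbox{for $j$ in the low group,}    & g_j\le c,\ \mbox{ and }P_{\ell j}=0\ \mbox{ by (c)}.
\end{array}
\]
So $g_k\le g_\ell$, which means that $g$ equals $c$ on all of
$\{t,\ldots,m\}$.

If $g$ is not constant, let $i<t$ be the last index with $g_i\ne c$,
and use~(\ref{eq-rows}) with $k=i$ and $\ell=m$.  The terms with $j<i$
vanish by~(b), and those with $j>i$ vanish because $g_j=c$.  Dividing
by $g_i-c$ leaves
\begin{equation}
  \lambda\ =\ P_{ii}-P_{mi}\ \le\ 0,
  \label{eq-last}
\end{equation}
a contradiction.

When $p_1\ge1/2$, rows $2,\ldots,m$ are identical, so $g$ is constant
on these values.  If $g_1$ were different, we would again
get~(\ref{eq-last}), now with $i=1$, since $P_{11}\le1=P_{m1}$.  The
claim is proved.

Since $P$ is self-adjoint for the inner product $\ip{\cdot}{\cdot}_p$
with weights $p$, it has an orthonormal basis of real eigenvectors that
includes the constant one.  By the claim, all the others have
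eigenvalues that are at most zero, which is statement~(2).  The matrix
$\Pi$ fixes the constant eigenvector and sends the others to zero, so
\begin{equation}
  \ip{g}{Pg}_p\ \le\ \ip{g}{\Pi g}_p\qquad\mbox{for all $g$.}
  \label{eq-local}
\end{equation}

We will not need the eigenvalues themselves, though Neal's formulas for
them can be recovered from the same pattern.\footnote{Suppose
$p_1<1/2$, and let $V_i$ be the space of vectors that are constant on
$\{i,\ldots,m\}$.  By~(a), $P$ maps every vector into $V_{t+2}$, which
accounts for $m-t-2$ zero eigenvalues.  The second equality
in~(\ref{eq-rows}) holds for any $g$.  With~(b), it shows that
$V_1,\ldots,V_t$ are invariant, and that for $i<t$, $P$ multiplies
$V_{i+1}/V_i$ by $-P_{mi}=-p_if_{i-1}/s_i$.  On $V_{t+2}/V_t$, it acts
as the $3\times3$ matrix of transitions among the three groups does
modulo constants.  That matrix has row sums $f$, trace zero, and
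determinant $2f^3ABCs/(p_tp_{t+1})$.  So the last two eigenvalues are
the roots of $\lambda^2+f\lambda+2f^2ABCs/(p_tp_{t+1})$.}

Comparing the rows at which an eigenvector is largest and smallest is
an old device, familiar from bounds using the ergodicity coefficient of
Dobrushin (1956).  Here the extremes are taken over only three groups,
where the median separates the transitions out of the high group from
those out of the low group.

Inequality~(\ref{eq-local}) also has a history in survey sampling.  A
reversible matrix with zero diagonal describes a way of drawing two
distinct units with inclusion probabilities $2p_i$,
and~(\ref{eq-local}) says that this is at least as efficient as drawing
with replacement.  Gabler (1984) expressed this property using
eigenvalues (see also Chauvet and Ruiz-Gazen 2016), and gave a
sufficient condition, which here reads
$\sum_j\min_{k\ne j}P_{kj}\ge1$.  Checking this for ZDNAM calls for
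inequalities between the formulas for different entries, none of which
were needed above.  Naiman and Torcaso (2016, Theorem~1) treat three
units by computing a determinant.  The ZDNAM pair appears to be the
sample of size two produced by the plan of Chao (1982) when units
arrive in increasing order of size, and Sengupta (1989) showed that
Chao's plan is superior to sampling with replacement.  So
(\ref{eq-local}) itself may be regarded as implicit in that
literature.\footnote{My accounts of Gabler's sufficient condition, the
details of Chao's plan, and Sengupta's result are from memory.  No
proof here depends on them.}

\section{Dominance and non-domination with random selection of a
  variable}\label{sec-dom}

Suppose that variable $r$ is selected with probability $a_r$, and write
$x_{-r}$ for the values of the other variables.  Conditioning on $r$
and $x_{-r}$ gives, for any function $g$ on $\calX$,
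\begin{equation}
  \calE_Z(g)-\calE_G(g)\ =\ \ip{g}{(G-Z)g}\ =\
  \sum_{r=1}^n a_r\sum_{x_{-r}}\pi(x_{-r})\,\ip{g}{(\Pi-P)g}_p\ \ge\ 0.
  \label{eq-global}
\end{equation}
In each term, $p$ is $\pi(\,\cdot\,|x_{-r})$, the matrices $\Pi$ and
$P$ are those for this $p$, and $g$ is viewed as a function of $x_r$
alone, so that~(\ref{eq-local}) applies.  If $G$ is irreducible, then
$\calE_Z(g)\ge\calE_G(g)>0$ for every non-constant $g$, so $Z$ is
irreducible too.  Criterion~(\ref{eq-crit}) now gives statement~(3).

For statement~(4), I use the trace argument of Neal and Rosenthal
(2023).  Let $R$ be an irreducible reversible chain that
efficiency-dominates $Z$.  By~(\ref{eq-crit}), the self-adjoint matrix
$Z-R$ has no negative eigenvalue.  If also
$\mbox{trace}(R)\ge\mbox{trace}(Z)$, all its eigenvalues must be zero,
so $R=Z$.  This condition on traces holds when $R$ updates a single
variable selected with the probabilities $a_r$, since statement~(1)
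then gives $R_{xx}\ge Z_{xx}$ for every $x$.  That proves
statement~(4).  When $Z$ has no self transitions, the condition holds
for every $R$, however many variables it changes at once.

It follows that the improvement in statement~(3) is strict for some
function, provided $\calX$ has more than one state.  Indeed,
$\max(0,\,2-1/q)<q$ for $0<q<1$, so $G\ne Z$, and hence $G$ cannot
efficiency-dominate $Z$.

Neal also shows that any sequence of \textit{antithetic modifications}
of the Gibbs sampling updates gives a chain that efficiency-dominates
$G$.  His argument for this is already brief, and I restate it for
completeness.  Such a modification uses disjoint non-empty sets of
values, $\calA$ and $\calB$, and a $\delta>0$ small enough that no
entry becomes negative.  It adds $\delta p_j$ to entry $(i,j)$ when one
of $i$ and $j$ is in each set.  It subtracts
$\delta p_j\,p(\calB)/p(\calA)$ when both are in $\calA$, and
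$\delta p_j\,p(\calA)/p(\calB)$ when both are in $\calB$.  Row sums and
reversibility are preserved, and the quadratic form of the matrix falls
by
\[
  \delta\,p(\calA)\,p(\calB)\,
  \big(E_p[g\,|\,\calA]-E_p[g\,|\,\calB]\big)^2 .
\]
So any matrix reached from $\Pi$ in this way
satisfies~(\ref{eq-local}), and~(\ref{eq-global}) applies unchanged.

\section{Conclusions}

The formulas defining ZDNAM are needed to make it a reversible
transition matrix with minimal self transitions.  Its dominance over
Gibbs sampling then follows from its pattern of zero and equal entries.
In particular, the ordering of values by probability was used only to
show that the matrix is well defined and non-negative.  Any reversible
update with properties (a), (b), and (c) of Section~\ref{sec-eig}, for
some ordering of the values, has the same guarantee.  Like Neal's
result, this guarantee is for random selection of the variable to
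update, and says nothing about sequential scans.

\section*{References}

\begin{description}

\item[] Caracciolo, S., Pelissetto, A., and Sokal, A.~D.\ (1990)
  ``Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed
  endpoints'', \textit{Journal of Statistical Physics}, vol.~60, pp.~1--53.

\item[] Chao, M.~T.\ (1982) ``A general purpose unequal probability
  sampling plan'', \textit{Biometrika}, vol.~69, pp.~653--656.

\item[] Chauvet, G.\ and Ruiz-Gazen, A.\ (2016) ``A comparison of pivotal
  sampling and unequal probability sampling with replacement'',
  \texttt{arXiv:1609.02688}.

\item[] Dobrushin, R.~L.\ (1956) ``Central limit theorem for
  nonstationary Markov chains.~I'', \textit{Theory of Probability and
  its Applications}, vol.~1, pp.~65--80.

\item[] Frigessi, A., Hwang, C.-R., and Younes, L.\ (1992) ``Optimal
  spectral structure of reversible stochastic matrices, Monte Carlo
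  methods and the simulation of Markov random fields'', \textit{The
  Annals of Applied Probability}, vol.~2, pp.~610--628.

\item[] Gabler, S.\ (1984) ``On unequal probability sampling: Sufficient
  conditions for the superiority of sampling without replacement'',
  \textit{Biometrika}, vol.~71, pp.~171--175.

\item[] Kipnis, C.\ and Varadhan, S.~R.~S.\ (1986) ``Central limit theorem
  for additive functionals of reversible Markov processes and
  applications to simple exclusions'', \textit{Communications in
  Mathematical Physics}, vol.~104, pp.~1--19.

\item[] Liu, J.~S.\ (1996) ``Peskun's theorem and a modified
  discrete-state Gibbs sampler'', \textit{Biometrika}, vol.~83,
  pp.~681--682.

\item[] Mira, A.\ and Geyer, C.~J.\ (1999) ``Ordering Monte Carlo Markov
  chains'', Technical Report No.~632, School of Statistics, University
  of Minnesota.

\item[] Naiman, D.~Q.\ and Torcaso, F.\ (2016) ``To replace or not to
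  replace in finite population sampling'', \texttt{arXiv:1606.01782}.

\item[] Neal, R.~M.\ (2024) ``Modifying Gibbs sampling to avoid self
  transitions'', \texttt{arXiv:2403.18054}.

\item[] Neal, R.~M.\ and Rosenthal, J.~S.\ (2023) ``Efficiency of
  reversible MCMC methods: Elementary derivations and applications to
  composite methods'', \texttt{arXiv:2305.18268} (revised March 2024).

\item[] Peskun, P.~H.\ (1973) ``Optimum Monte-Carlo sampling using Markov
  chains'', \textit{Biometrika}, vol.~60, pp.~607--612.

\item[] Sengupta, S.\ (1989) ``On Chao's unequal probability sampling
  plan'', \textit{Biometrika}, vol.~76, pp.~192--196.

\item[] Sherlock, C.\ (2018) ``Reversible Markov chains: Variational
  representations and ordering'', \texttt{arXiv:1809.01903}.

\item[] Suwa, H.\ and Todo, S.\ (2010) ``Markov chain Monte Carlo method
  without detailed balance'', \texttt{arXiv:1007.2262}.

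\end{description}

\end{document}
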